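# Optimal Regret for K-Step Lookahead Thresholding in Non-Episodic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In K-step lookahead thresholding, an agent follows one trajectory of an unknown MDP and pays whenever the optimal K-step value of its action is below a threshold. For $K\ge2$, the best known regret bound, due to Xu and Gan (2026), grows as $\sqrt{T\log T}$ and requires the smallest gap as an input. We give an algorithm that knows no gap and has logarithmic regret. If every state has an action that clears the threshold by $\Delta$, the regret is $\mathcal O(K^3S\log T/\Delta^2)$ plus a term independent of $T$. The coefficient of $\log T$ does not involve the number of actions. We prove that it is minimax optimal up to a universal constant for small $\Delta$, so the constant regret available for $K=1$ is unattainable for every $K\ge2$. Without any gap, the same algorithm has regret $\tilde{\mathcal O}(K(SA)^{1/3}T^{2/3})$ for large $T$, and we match this rate up to logarithms.

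## 1 Introduction

A course of treatment or a trading session is a single run of a decision process. There are no resets, and competing with the optimal finite-horizon policy can cost regret linear in the horizon $T$. Xu and Gan (2026) therefore proposed an easier target: play actions whose optimal K-step return is above a threshold.

For $K=1$ this is a thresholding bandit in each state, and constant regret is possible. For $K\ge2$, their Theorem 4.4 gives the algorithm LGKT the regret bound
$$\mathcal O\big(\max\{K-1,C_{K-1}\}\sqrt{SAT\log T}\big),\tag{1}$$
where $C_{K-1}=K^2SA$ for their general subroutine. LGKT must be told the smallest distance $\Delta_K$ between a lookahead value and the threshold. The $\mathcal O(\cdot)$ also absorbs a factor $C_{\rm diff}$, visible in their proof, which is the ratio of the largest cost to $\Delta_K$. We know of no later improvement of (1), and of no earlier lower bound specific to $K\ge2$.

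Our starting point is that for $K\ge2$, playing a good action does not confirm that it is good. Its value assumes a continuation whose own actions may be below the threshold, so confirmation has a price. However, only one action per state needs to be confirmed with high confidence. The search for that action can use a confidence level independent of $T$. We make three contributions.

- **Logarithmic regret.** We introduce AKT (*Audited K-Step Thresholding*, Algorithm 1). It replaces the $\sqrt{T\log T}$ in (1) by $\log T$, needs no gap as input, and depends only on the margin of the best action in each state (Theorem 4.2).
- **Gap-free regret.** AKT has regret $\tilde{\mathcal O}(K(SA)^{1/3}T^{2/3})$ once $T\ge S^4A$, even when no action reaches the threshold. This covers the K-step greedy policy (Corollary 4.3). When $C_{\rm diff}$ is treated as a constant, AKT also improves the powers of $K$, $S$ and $A$ in (1) (Corollary 4.4).
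- **Matching lower bounds.** The logarithmic and gap-free rates are optimal for large $T$ (Theorem 3.2, Corollary 3.3). In particular, no algorithm satisfies (1) with a constant that is independent of the instance.

### 1.1 Additional Related Work

**Thresholding Bandits and MDPs.** Constant regret against a reachable threshold is known for bandits (Michel et al., 2023; Feng et al., 2025) and for the average reward of an MDP (Hajiabolhassan and Ortner, 2025). In those problems a candidate is tested by using it. From the SELECT algorithm of Feng et al. we borrow the idea of drawing a candidate from the history of a no-regret learner and testing it with a lower confidence bound (LCB). Randomly triggered rollouts of an episodic subroutine come from LGKT. Explicit explore-or-exploit tests and value certificates appear in Kearns and Singh (2002) and Dann et al. (2019).

**Costly Information.** The rate $T^{2/3}$ is familiar from partial monitoring, where informative actions are expensive (Cesa-Bianchi et al., 2006). We show that lookahead creates this structure inside a fully observed MDP. The factor $K^3$ in our lower bound uses the slowly exiting self-loop of Lattimore and Hutter (2012) and Azar et al. (2013). The new difficulty is to make every informative step costly under one threshold that all states can reach.

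**Episodic RL.** Our subroutine uses total-variance arguments (Azar et al., 2017), a monotone bonus (Zhang et al., 2021) and optimistic Q-learning (Jin et al., 2018). We claim no new episodic rate.

## 2 Problem Setup

The MDP has $S$ states, $A$ actions, transition laws $P_{s,a}$ and mean rewards $R_{s,a}\in[0,1]$. In rounds $t=0,\dots,T$ the learner sees $s_t$, plays $a_t$, receives $r_t$ and moves to $s_{t+1}\sim P_{s_t,a_t}$. We assume nothing about mixing or connectivity. Reward distributions may change over time, subject to the following condition.

**Assumption 2.1.** Given the past and $a_t$, the noise $r_t-R_{s_t,a_t}$ has mean zero and is 1-sub-Gaussian.

Throughout, $K\ge2$ and $T\ge\max\{K,3\}$. The letters $c,C$ denote positive universal constants, and $x_+=\max\{x,0\}$.

## 3 K-Step Lookahead Thresholding

Let $V_0=0$ and define
$$Q_k(s,a)=R_{s,a}+P_{s,a}V_{k-1},\qquad V_k(s)=\max_aQ_k(s,a).$$
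Thus $Q_K$ is the K-step lookahead reward of Xu and Gan. The learner is given thresholds $\gamma_t(s)$. The target policy plays an action with $Q_K(s,a)\ge\gamma_t(s)$ if there is one, and maximizes $Q_K(s,\cdot)$ otherwise.

**Regret.** We define
$$\ell_t(s,a)=\big(\min\{\gamma_t(s),V_K(s)\}-Q_K(s,a)\big)_+,\qquad \mathcal R_T=\mathbb E\sum_{t=0}^{T-K+1}\ell_t(s_t,a_t),$$
and set $\ell_t=0$ in later rounds. The sum has at most $T$ terms.

Xu and Gan assume that $V_K(s)\ge\gamma_t$ always holds (their Assumption 4.1). In that case $\ell_t$ equals their cost, and their oracle pays nothing, except in the last $K-1$ rounds. Their regret and $\mathcal R_T$ then differ by at most $K^2$. The two coincide if the last $K-1$ thresholds are zero.

The *margin* and the *largest cost*, both capped at one, are
$$\Delta=\min\Big\{1,\min_{t,s}\big(V_K(s)-\gamma_t(s)\big)\Big\},\qquad\bar\Delta=\min\Big\{1,\max_{t,s,a}\ell_t(s,a)\Big\},$$
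where $t\le T-K+1$.

**Lemma 3.1.** *Under any policy, $u$ consecutive rounds starting at a stopping time have conditional expected cost at most $u+K$. Hence $K$ such rounds cost at most $2K\bar\Delta$, and $\mathcal R_T\le2T$. If the thresholds do not depend on the state and $\Delta\ge0$, then $\ell_t\le1-\Delta$.*

The proof (Appendix A.1) is a telescoping argument.

### 3.1 Hardness of Looking Ahead Two or More Steps

**Theorem 3.2.** *Let $S\ge8$, $A\ge3$, $0<\Delta\le10^{-6}K^{-2}$ and $T\ge K^3SA/\Delta^3$. There is a constant threshold $\gamma$ such that every algorithm, on some MDP with rewards in $[0,1]$ and margin $\Delta$, has*
$$\mathcal R_T\ge c\,\frac{K^3S}{\Delta^2}\Big(A+\log\frac{\Delta^3T}{K^3S}\Big).$$
*In this MDP, $|Q_K(s,a)-\gamma|\ge\Delta$ for all $(s,a)$.*

The proof (Appendix A.2) builds states in which an excursion is optimal with $K-1$ steps to go, but is best postponed with $K$ steps to go. The target policy therefore postpones forever. To postpone in the right direction it must know which excursion is better, and only below-threshold actions reveal this.

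Taking $\Delta=K(SA/T)^{1/3}$ gives the worst case.

**Corollary 3.3.** *If $S\ge8$, $A\ge3$ and $T\ge CK^9SA$, every algorithm has $\mathcal R_T\ge cK(SA)^{1/3}T^{2/3}$ on some instance with a constant threshold and positive margin.*

This is consistent with (1), because $C_{\rm diff}$ has order $1/\Delta$ on these instances.

## 4 Online K-Step Lookahead with Audits

### 4.1 The Search Subroutine

A *rollout* executes a deterministic K-step Markov policy $\pi$ from the current state $s$. It needs no reset. Write $V_K^\pi(s)$ for its expected return and call $\rho=V_K(s)-V_K^\pi(s)$ its *shortfall*.

**Lemma 4.1.** *For $n\ge1$ let $\iota=2\log(2nKSA)$ and*
$$\Phi(n)=\min\Big\{22K\iota\sqrt{SAn}+300KSA(S+K)\iota^2,\ \ 60\sqrt{K^5SAn\iota}\Big\}.$$
*There is a polynomial-time learner $\mathrm{Search}(n)$ that chooses the policies of at most $n$ non-overlapping rollouts and has expected total shortfall at most $\Phi(n)$. The number, starting times and starting states of the rollouts may depend arbitrarily on the past.*

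These are standard rates. We prove them in Appendix B.2 to cover adaptive starting states and Assumption 2.1.

### 4.2 The Algorithm and Its Regret

In each state, AKT stores one action $\hat a_s$ and a lower confidence bound $\mathrm{LCB}_s$ on its lookahead value. It explores only when this bound is below the threshold. Put
$$B(n)=4\Phi(n)+50K\sqrt{Sn\log T}.$$

**Algorithm 1 (AKT).** The input is a switch $\eta\in\{0,1\}$. Run epochs with budgets $n=1,2,4,\dots$, each as follows.

1. Discard all data and start $\mathrm{Search}(n)$. For every $s$, set $\mathrm{LCB}_s=0$ and choose $\hat a_s$ arbitrarily. Set $p_n=1$ if $\eta=0$, and $p_n=\min\{1,B(n)/(Kn)\}$ if $\eta=1$.
2. In a round $t\le T-K+1$ with no rollout in progress, let $s=s_t$. If $\mathrm{LCB}_s\ge\gamma_t(s)$, play $\hat a_s$. Otherwise toss a coin with heads probability $p_n$. On tails play $\hat a_s$, and on heads start a rollout.
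3. The rollouts starting from a given $s$ are grouped into *stages* of sizes $m=1,2,4,\dots$. A stage of size $m$ has $2m$ rollouts.
   - **Search.** The first $m$ use policies chosen by $\mathrm{Search}(n)$, which receives their data. Then one of these $m$ policies, $\hat\pi$, is drawn uniformly.
   - **Audit.** The next $m$ use $\hat\pi$. Let $\bar Y$ be their mean return.
   - **Update.** Set $\hat a_s$ to the first action of $\hat\pi$ at $s$, and set $\mathrm{LCB}_s=\bar Y-2K\sqrt{\log T/m}$.
4. End the epoch after $n$ rollouts in total.

After round $T-K+1$, finish any rollout in progress and then act arbitrarily.

For $\epsilon\in(0,1]$, let $L_\epsilon=\log(2KSA/\epsilon)$ and
$$\Gamma(\epsilon)=\frac{K^3S}{\epsilon^2}\Big(\log T+A\min\Big\{\Big(1+\frac{S\epsilon}K\Big)L_\epsilon^2,\ K^3L_\epsilon\Big\}\Big).$$

**Theorem 4.2.** *Under Assumption 2.1, AKT satisfies the following.*

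*(a) If $\Delta>0$, then $\mathcal R_T\le C(\bar\Delta+\eta)\,\Gamma(\Delta)$. In particular, when $\Delta\le K/S$,*
$$\mathcal R_T\le C\,\frac{K^3S}{\Delta^2}\Big(\log T+A\log^2\frac{2KSA}\Delta\Big).$$

*(b) If $\eta=1$, then for arbitrary thresholds and every $\epsilon\in(0,1]$, $\mathcal R_T\le C(\Gamma(\epsilon)+\epsilon T)$.*

The proof (Appendix B.1) shows that the deficits $(V_K(s)-\mathrm{LCB}_s)_+$ at the starts of an epoch's rollouts have expected sum at most $B(n)$. Each such deficit exceeds $\Delta$. An epoch with $B(n)\le n\Delta/4$ is therefore likely to be the last.

**Corollary 4.3.** *With $\eta=1$ and arbitrary thresholds, $\mathcal R_T=\tilde{\mathcal O}(K(SA)^{1/3}T^{2/3})$ for $T\ge S^4A$. For all $T$, $\mathcal R_T=\tilde{\mathcal O}(K^2(SA)^{1/3}T^{2/3})$.*

The next corollary is stated in the terms of (1).

**Corollary 4.4.** *Let the thresholds be state-independent and reachable in every state. Suppose $\Delta_K=\min_{t,s,a}|\gamma_t-Q_K(s,a)|>0$ and $\ell_t\le C_{\rm diff}\Delta_K$. With $\eta=0$ and $L=\log(KSAT)$,*
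$$\mathcal R_T\le C\,C_{\rm diff}\min\big\{K\sqrt{(K+S)L},\,K^3\big\}\sqrt{SATL}.$$

Up to logarithms, this improves (1) with $C_{K-1}=K^2SA$ by a factor of order at least $A\sqrt{KS}$. For $K=2$, it improves the bound $\mathcal O(A\sqrt{ST\log T})$ in Corollary 4.5 of Xu and Gan by $\sqrt A$.

**Remark 4.5 (Optimality).** Fix $K,S,A,\Delta$ as in Theorem 3.2. For all large $T$, the minimax regret over instances with margin $\Delta$ is $\Theta(K^3S\log T/\Delta^2)$, with universal constants. If also $\Delta\le K/S$, the term independent of $T$ matches the lower bound up to $L_\Delta^2$. Without a fixed margin, the minimax regret is $\tilde\Theta(K(SA)^{1/3}T^{2/3})$ for $T\ge\max\{CK^9SA,S^4A\}$. AKT with $\eta=1$ attains all of these at once.

## 5 Conclusion

Looking ahead two or more steps makes thresholding statistically different from the one-step problem. The optimal regret is logarithmic with a margin and of order $T^{2/3}$ without one. We have not determined the exact dependence on $K$ for large margins or short horizons. Our upper bound inherits an $S^2A$ term from episodic RL, where the removal of such terms is a known open question (Zhou et al., 2026). The constants are not optimized, and we make no empirical claims.

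## A Technical Details of Section 3

### A.1 Proof of Lemma 3.1

By induction, $0\le V_k-V_{k-1}\le1$. Therefore
$$\ell_t(s,a)\le V_K(s)-Q_K(s,a)\le V_K(s)-P_{s,a}V_K+1.$$
Over $u$ rounds, the right side telescopes in expectation to at most $K+u$. For $u=K$ this gives $2K\bar\Delta$ when $\bar\Delta=1$. When $\bar\Delta<1$, each round costs at most $\bar\Delta$. For state-independent thresholds, $Q_K(s,a)\ge\min_{s'}V_K(s')-1\ge\gamma_t+\Delta-1$. ∎

### A.2 Proof of Theorem 3.2

We first use rewards in $[-10,10]$, and rescale in Step 3.

**Step 1: one unperturbed block.** Put $p=1/(10K)$ and $q=2/K$. For $z\in\{p,q\}$ let
$$\Sigma_z(k)=\sum_{i=0}^{k-1}(1-z)^i,\qquad\kappa_z=\frac{K-1}{\Sigma_z(K-1)}.$$
Since $(1-p)^i\ge0.9$ for $i\le K$, we have $1\le\kappa_p\le10/9$. Since $\Sigma_q(K-1)\ge(1-e^{-1})K/2$, we have $1\le\kappa_q\le4$.

The actions are $\{0,1\}\cup J$ with $|J|=A-2$. A block has eight states, listed below with $\sigma\in\{0,1\}$.

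| State | Action | Reward | Next state |
|---|---|---|---|
| $h$ | any | $1$ | $h$ |
| $w$ | any | $1-\kappa_q$ | $h$ with probability $q$, else $w$ |
| $o_\pm$ | any | $6/K\pm5$ | $o_\mp$ |
| $y_\sigma$ | *probe* $j\in J$ | $1-\kappa_p$ | $h$ with probability $p$, else $y_\sigma$ |
| $y_\sigma$ | *leave* (0 or 1) | $0.9-\kappa_q$ | $h$ with probability $q$, else $w$ |
| $x_\sigma$ | *move* $\tau\in\{0,1\}$ | $-1/2$ | $x_\tau$ |
| $x_\sigma$ | *enter* $j\in J$ | $\pm10$, with mean $\mu$ | $y_\sigma$ or $o_\star$, equally likely |

Here $\star$ is the sign of $(-1)^{K-1}$, and $\mu$ is fixed below.

*Values at $y_\sigma$.* Define $g(k)=k-\kappa_p\Sigma_p(k)$ and $f(k)=k-\kappa_q\Sigma_q(k)$. Over $k\ge1$ steps, always probing earns $g(k)$, leaving earns $f(k)-0.1$, and $V_k(w)=f(k)$.

Both $f$ and $g$ vanish at $0$ and at $K-1$. The increments $\kappa_q(1-q)^i-\kappa_p(1-p)^i$ of $g-f$ change sign at most once, from positive to negative. Hence $g\ge f$ on $\{0,\dots,K-1\}$. By induction, $V_k(y_\sigma)=g(k)$ in this range.

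The increments of $g$ up to step $K$ lie in $[-1/9,1/10]$, so $g(K)\le0.1$. Also $f(K)=1-\kappa_q(1-q)^{K-1}\ge1/2$. This is immediate for $K=2$, and for $K\ge3$ it follows from
$$\kappa_q(1-q)^{K-1}=\frac{K-1}{\sum_{i=1}^{K-1}(1-q)^{-i}}\le\frac{K-1}{\sum_{i=1}^{K-1}(1+iq)}=\frac12.$$

*Values at $x_\sigma$.* Let $o(k)=V_k(o_\star)=\sum_{i=1}^k\big(6/K+5(-1)^{K-i}\big)$. For $1\le k\le K$, entering has value
$$u(k)=\mu+\tfrac12\big(o(k-1)+g(k-1)\big).$$
Choose $\mu$ so that $u(K-1)=3/4$. Since $o(K-2)\in[0,11]$ and $|g(K-2)|\le1/9$, we have $\mu\in[-5,1]$.

Suppose $K-1$ steps remain. Moving $i$ times and then entering earns $-i/2+u(K-1-i)$, for $1\le i\le K-2$. Read backwards, the last $i$ alternating terms of $o(K-2)$ start with a plus sign, so their sum is nonnegative. Thus $u(K-1-i)\le3/4+i/18$. Never entering earns at most $-1/2$. So moving has value at most $3/4-4/9$, and $V_{K-1}(x_\sigma)=3/4$.

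With $K$ steps to go, moving therefore has value $1/4$. Entering has value
$$u(K)\le\tfrac34+\tfrac12(6/K-5)+\tfrac1{20}<0.$$
Finally, $V_K(o_\pm)\ge1$ and $V_K(h)=K$. We have shown:

- (i) For $1\le k\le K-1$, probing beats leaving by at least $0.1$.
- (ii) For $k=K-1$, entering beats moving by at least $0.1$.
- (iii) For $k=K$, moves have value $1/4$, entries and probes have value at most $0.1$, and all other pairs have value at least $0.4$.

**Step 2: the hard family.** Take $m=\lfloor S/8\rfloor$ blocks, and let any remaining states be copies of $h$. Fix any initial state. Block $i$ has a hidden label $\theta_i=(\sigma,j)\in\{0,1\}\times J$. For $0\le\delta\le10^{-3}K^{-3/2}$ and $\delta'=\delta/\sqrt K$, make three changes.

- In block $i$, entering with $j$ at $x_\sigma$ has mean reward $\mu+\delta$.
- In block $i$, probing with $j$ at $y_\sigma$ reaches $h$ with probability $p+\delta'$.
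- Every transition is independently replaced, with probability $\lambda=1/(1000K^2)$, by a *jump* to a uniformly random one of the $2m$ states of type $x$.

Mean rewards change by at most $\delta$, and transition laws by at most $\lambda+\delta'$ in total variation. Value functions have span at most $20K$. So for $k\le K$, each $Q_k$ changes by at most
$$K\delta+20K^2(\lambda+\delta')\le0.041.$$
The strict preferences in (i) and (ii) survive.

In a given block, let superscripts $+$ and $-$ denote the labelled side and the other side. Put $d_k=V_k(y^+)-V_k(y^-)$ and $\beta=(1-\lambda)(1-p-\delta')$, so that $\beta^K\ge0.89$. For $1\le k\le K-1$, compare the labelled probe at $y^+$ with a probe at $y^-$, which is optimal by (i). This gives
$$d_k\ge\beta d_{k-1}+(1-\lambda)\delta'\big(V_{k-1}(h)-V_{k-1}(y^-)\big)\ge\beta d_{k-1}+0.8\beta\delta'(k-1).$$
For $k\ge2$, the second step uses $V_{k-1}(h)-V_{k-1}(y^-)\ge0.9(k-1)-0.082$. Hence $d_k\ge0.3\,\delta'k(k-1)$. By (ii),
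$$V_{K-1}(x^+)-V_{K-1}(x^-)\ge\delta+\frac{1-\lambda}2d_{K-2}\ge\delta\Big(1+\frac{(K-2)(K-3)}{7\sqrt K}\Big)\ge\frac{\delta K^{3/2}}{21}.\tag{2}$$
For the last inequality, use the first summand when $K\le5$, and use $(K-2)(K-3)\ge K^2/3$ when $K\ge6$.

**Step 3: the threshold.** Rescale rewards by $r\mapsto(r+10)/20$. Let $\gamma$ be the midpoint of the $Q_K$-values of moving to $x^+$ and moving to $x^-$. All label vectors give isomorphic MDPs with interchangeable blocks, so $\gamma$ depends on neither the labels nor the block.

Half the difference between these two values is continuous in $\delta$ and vanishes at $\delta=0$. By (2), it is at least $\delta K^{3/2}/1000$. We can therefore fix $\delta\le1000\Delta K^{-3/2}$ so that it equals $\Delta$.

Put $c_0=1/400$. By (iii) and the perturbation bound:

- Moving to $x^+$ has value $\gamma+\Delta$, and moving to $x^-$ costs $\Delta$.
- Every entry and every probe costs at least $c_0$.
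- Every other pair has value at least $\gamma+c_0$.

So the margin is $\Delta$, and all values are at distance at least $\Delta$ from $\gamma$.

Only entries and probes in block $i$ have outcomes whose law depends on $\theta_i$. For Bernoulli laws, $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The divergence between a perturbed and an unperturbed outcome, in either direction, is thus at most
$$12\delta^2\le\chi:=12\cdot10^6\Delta^2/K^3.$$

**Step 4: the learner cannot avoid a block.** Fix a block $i$. Among rounds $t\le T-K+1$, let $N$ count its entries and probes, and let $M_\tau$ count its moves to $x_\tau$. If its labelled side is $\sigma$, the cost paid in this block is at least
$$X_\sigma=c_0N+\Delta M_{1-\sigma}.$$

The first $T-K+1$ transitions contain at least $\lambda T/4$ disjoint windows of length $2/\lambda$. Call a window *useful* if it has exactly one jump, which lies in its first half and lands in block $i$. Windows are useful independently, each with probability $(1-\lambda)^{2/\lambda-1}/m\ge1/(8m)$. The expected number of useful windows is at least $\lambda T/(32m)\ge8$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\lambda T/(64m)$ of them.

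Condition on any sequence of jump times and targets with this property. The law of that sequence depends on neither the labels nor the learner. In the $1/\lambda$ rounds after the jump of a useful window, the learner either only moves or enters at least once. Since $\Delta/\lambda\le c_0$, either case adds at least $\Delta/\lambda$ to $X_0+X_1$. So on every trajectory,
$$X_0+X_1\ge2U,\qquad U:=\frac{\Delta T}{16S}.$$
The events $F_\sigma=\{X_\sigma<U\}$, for $\sigma=0,1$, are therefore disjoint.

Fix also the labels of the other blocks. Write $\mathbb P_{\sigma,j}$ for the conditional law of the trajectory up to the last counted action when $\theta_i=(\sigma,j)$.

**Step 5: the logarithmic term.** The chain rule gives $\mathrm{KL}(\mathbb P_{0,j},\mathbb P_{1,j})\le\chi\mathbb E_{0,j}N$. Put
$$z=\frac\chi{c_0}\big(\mathbb E_{0,j}X_0+\mathbb E_{1,j}X_1\big)\ge\chi\mathbb E_{0,j}N.$$
The Bretagnolle–Huber inequality states that $\mathbb P(F^c)+\mathbb P'(F)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Applying it to $F_0\subseteq F_1^c$ gives $z\ge\frac{\chi U}{2c_0}e^{-z}$. Hence $e^{2z}\ge ze^z\ge\Delta^3T/(K^3S)$. The average of $\mathbb E_{\sigma,j}X_\sigma$ over $(\sigma,j)$ is thus at least
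$$\frac{c_0}{4\chi}\log\frac{\Delta^3T}{K^3S}.\tag{3}$$

**Step 6: the term in $A$.** Let $\mathbb P_\varnothing$ be the conditional law when block $i$ has no perturbed pair. Put $N_0=(A-2)/(4\chi)$. Stop the trajectory when an action makes the count $N$ exceed $N_0$, before its outcome is seen. The event $F_\sigma\cap\{N\le N_0\}$ is determined by the stopped trajectory.

Each entry or probe is perturbed under exactly one label. For the stopped laws, therefore, $\sum_{\sigma,j}\mathrm{KL}(\mathbb P_\varnothing,\mathbb P_{\sigma,j})\le\chi N_0$, and the average divergence is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The events $F_0,F_1$ are also disjoint under $\mathbb P_\varnothing$. So the average of $\mathbb P_{\sigma,j}(F_\sigma\cap\{N\le N_0\})$ is at most $1/2+1/4$. The average of $\mathbb E_{\sigma,j}X_\sigma$ is then at least
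$$\tfrac14\min\{U,c_0N_0\}\ge cK^3A/\Delta^2,\tag{4}$$
where we used $T\ge K^3SA/\Delta^3$.

Now draw all labels independently and uniformly. Average (3) and (4), remove the conditioning on the jumps at the price of a factor $1/2$, and sum over the $m\ge S/16$ blocks. The claimed bound holds on average over the labels, and hence for some label vector. ∎

## B Technical Details of Section 4

### B.1 Proof of Theorem 4.2

The return $Y$ of a rollout of $\pi$ from $s$ is a sum of mean rewards, which lies in $[0,K]$, plus $K$ noise terms. Hoeffding's lemma and Cauchy–Schwarz give, conditionally on the past,
$$\mathbb E\,e^{\theta(Y-V_K^\pi(s))}\le e^{\theta^2(K^2/4+K)}\le e^{\theta^2K^2}\qquad(\theta\in\mathbb R).\tag{5}$$
In particular, the conditional variance of $Y$ is at most $2K^2$.

In Steps 1–4 we fix an epoch with budget $n$ and condition on the history at its start. Write $D_t=(V_K(s_t)-\mathrm{LCB}_{s_t})_+$, using the bound stored at round $t$. Let $\mathcal T$ be the set of rounds at which the epoch's rollouts start.

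**Step 1: the stored bounds are valid.** Consider the stage of size $m$ at state $s$. Let $I_{s,m}$ indicate that its policy $\hat\pi$ gets drawn. In that case put $v_{s,m}=V_K^{\hat\pi}(s)$, and let $Z_{s,m}$ be the sum of $Y-v_{s,m}$ over the audits actually performed.

Given the history up to the draw, $Z_{s,m}$ is a stopped martingale with at most $m$ increments, each satisfying (5). Hence, conditionally,
$$\mathbb E|Z_{s,m}|\le K\sqrt{2m},\qquad\mathbb P\big(Z_{s,m}>2K\sqrt{m\log T}\big)\le1/T.\tag{6}$$
The value $v_{s,m}$ is at most the $Q_K$-value of the first action of $\hat\pi$. There are at most $n$ draws, and the initial bounds are valid because $Q_K\ge0$. So with probability at least $1-n/T$,
$$\mathrm{LCB}_s\le Q_K(s,\hat a_s)\quad\text{for all }s\text{ throughout the epoch}.\tag{7}$$

**Step 2: the deficits are small.** We claim that
$$\mathbb E\sum_{t\in\mathcal T}D_t\le B(n).\tag{8}$$
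Stages of size one contribute at most $K\min\{2S,n\}\le K\sqrt{2Sn}$. The bound produced by stage $(s,m)$ is in force for at most $4m$ rollouts from $s$. Therefore
$$\sum_{t\in\mathcal T}D_t\le K\sqrt{2Sn}+4\sum_{s,m}I_{s,m}\Big(m\big(V_K(s)-v_{s,m}\big)+|Z_{s,m}|+2K\sqrt{m\log T}\Big).$$

The draw is uniform. Given the history just before it, the mean of $m(V_K(s)-v_{s,m})$ equals the total shortfall of the stage's search rollouts. By Lemma 4.1, these terms have expected sum at most $\Phi(n)$.

Let $n_s$ be the number of rollouts from $s$. Stage sizes are powers of two, and $I_{s,m}=1$ implies $m\le n_s$. Hence
$$\sum_{s,m}I_{s,m}\sqrt m\le(2+\sqrt2)\sum_s\sqrt{n_s}\le(2+\sqrt2)\sqrt{Sn}.$$
Now (8) follows from (6), $\log T\ge1$, and $\sqrt2+4(2+\sqrt2)^2<50$.

**Step 3: the cost of an epoch.** By Lemma 3.1, the rollouts cost at most $2K\bar\Delta n$ in expectation. Every round costs at most $K\bar\Delta$. So the failure of (7) adds at most $(n/T)\,TK\bar\Delta$ to the expected cost of the remaining rounds.

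Under (7), a round outside rollouts with $\mathrm{LCB}_{s_t}\ge\gamma_t(s_t)$ costs nothing, and a round with tails costs at most $D_t$. Since $D_t$ is determined before the toss,
$$\mathbb E\sum_{t:\ \rm tails}D_t=\frac{1-p_n}{p_n}\,\mathbb E\sum_{t\in\mathcal T}D_t\le\frac{1-p_n}{p_n}B(n)\le\eta Kn.$$
The expected cost of the epoch is thus at most $(3\bar\Delta+\eta)Kn$, however long it lasts.

**Step 4: the chance of another epoch.** Another epoch starts only if $|\mathcal T|=n$. If $\Delta>0$, each $t\in\mathcal T$ has $D_t\ge\Delta$, because $\mathrm{LCB}_{s_t}<\gamma_t(s_t)$. For any thresholds, $\mathbb E|\mathcal T|\le p_nT$. Markov's inequality gives
$$\mathbb P(|\mathcal T|=n)\le\frac{B(n)}{n\Delta}\ \text{ if }\Delta>0,\qquad\mathbb P(|\mathcal T|=n)\le\frac{TB(n)}{Kn^2}\ \text{ if }\eta=1.\tag{9}$$

**Step 5: summing over epochs.** Suppose this probability is at most $1/4$ for all $n\ge n_*$, where $n_*\ge1$. Let $n_0<2n_*$ be the first power of two that is at least $n_*$. The expected total budget of the epochs that start is at most $n_0+\sum_{i\ge0}2^in_04^{-i}\le6n_*$. By Step 3,
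$$\mathcal R_T\le6(3\bar\Delta+\eta)Kn_*.\tag{10}$$

Let $\epsilon\in(0,1]$. By the definitions of $B$ and $\Phi$, the inequality $B(n)\le n\epsilon/4$ holds if $n\ge CK^2S\log T/\epsilon^2$ and either
$$\frac n{\iota^2}\ge C\frac{K^2SA}{\epsilon^2}\Big(1+\frac{S\epsilon}K\Big)\qquad\text{or}\qquad\frac n\iota\ge C\frac{K^5SA}{\epsilon^2}.$$
For $b\in\{1,2\}$ and $X\ge1$, we have $n/\iota^b\ge X$ whenever $n\ge CX\log^b(2KSAX)$. For both right sides above, this logarithm is $\mathcal O(L_\epsilon)$. Hence $B(n)\le n\epsilon/4$ for all $n\ge C\Gamma(\epsilon)/K$.

For (a), take $n_*=C\Gamma(\Delta)/K$ and use the first bound in (9). For (b), take $n_*=\max\{C\Gamma(\epsilon),\epsilon T\}/K$ and use the second. In both cases (10) gives the claim. ∎

### B.2 Proof of Lemma 4.1

We give one learner for each term of $\Phi(n)$, and $\mathrm{Search}(n)$ runs the one with the smaller bound. Within a rollout, $(s_k,a_k)$ denotes the pair visited with $k$ steps to go.

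**First learner.** Put $\lambda=K^{-1}\min\{1/32,\iota\sqrt{SA/n}\}$. For a given pair, let $N$, $\hat R$ and $\hat P$ be its count and empirical estimates from this learner's earlier rollouts, and put $x=\iota/N$. Write $\mathbb V(P,v)$ for the variance of $v$ under $P$. The learner acts greedily with respect to
$$\bar Q_k=\Big[\hat R+\hat P\bar V_{k-1}+\lambda\mathbb V(\hat P,\bar V_{k-1})+\lambda+(2/\lambda+KS)x\Big]_{[0,K]}.$$
The brackets denote clipping, $\bar V_k=\max_a\bar Q_k$, and $\bar V_0=0$. If $N=0$, set $\bar Q_k=K$.

*Concentration.* Use the sub-Gaussian and Bernstein inequalities and a union bound. With probability at least $1-1/n$, for all pairs, all $1\le N\le nK$, all $k<K$ and all $s'$,
$$|\hat R-R|\le\sqrt{2x},\qquad|(\hat P-P)V_k|\le\sqrt{2\mathbb V(P,V_k)x}+Kx,\qquad|\hat P(s')-P(s')|\le\sqrt{2P(s')x}+x.$$
Rollouts that start with one of these violated add at most $K$ to the expected total shortfall. Consider any other rollout, and condition on its past.

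We use $\sqrt{2ab}\le\theta a+b/(2\theta)$ repeatedly. The first two bounds give
$$|\hat R-R+(\hat P-P)V_k|\le\lambda+\tfrac\lambda2\mathbb V(P,V_k)+2x/\lambda.\tag{11}$$
The third gives $|\hat P(s')-P(s')|\le P(s')/2+2x$. So for every $v\in[0,K]^S$,
$$\mathbb V(P,v)\le2\mathbb V(\hat P,v)+4K^2Sx,\qquad\mathbb V(\hat P,v)\le2\mathbb V(P,v)+2K^2Sx.\tag{12}$$
Applying the third bound to each term of $(\hat P-P)(v-Pv)$ also gives
$$(\hat P-P)v\le\mathbb V(P,v)/(8K)+5KSx.\tag{13}$$

*Optimism.* The map $v\mapsto\hat Pv+\lambda\mathbb V(\hat P,v)$ is nondecreasing on $[0,K]^S$, since its partial derivatives are $\hat P(s')\big(1+2\lambda(v(s')-\hat Pv)\big)\ge0$. With (11) and (12), induction on $k$ gives $\bar Q_k\ge Q_k$. Put $w_k=\bar V_k-V_k\in[0,K]^S$.

*One rollout.* Let $\psi_k=(\bar Q_k-R-P\bar V_{k-1})_+$, evaluated at $(s_k,a_k)$, and let $\Psi=\mathbb E\sum_k\psi_k$. By optimism and telescoping, the shortfall is at most $\Psi$. Apply (11) to $V_{k-1}$, (13) to $w_{k-1}$, and (12) to $\bar V_{k-1}$. Together with $\mathbb V(P,V)\le2\mathbb V(P,\bar V)+2\mathbb V(P,w)$, these give
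$$\psi_k\le2\lambda+3\lambda\mathbb V(P,\bar V_{k-1})+\Big(\lambda+\frac1{8K}\Big)\mathbb V(P,w_{k-1})+z_k,\tag{14}$$
where $z_k=K$ if $N<K$, and $z_k=(4/\lambda+7KS)\iota/N$ otherwise.

Suppose $u_k\in[0,K]^S$, $u_0=0$ and $u_k(s_k)\le\zeta_k+Pu_{k-1}$ with $\zeta_k\ge0$. Then
$$\mathbb V(P,u_{k-1})\le Pu_{k-1}^2-u_k(s_k)^2+2K\zeta_k,$$
and telescoping gives $\mathbb E\sum_k\mathbb V(P,u_{k-1})\le2K\,\mathbb E\sum_k\zeta_k$. This applies to $u=\bar V$ with $\zeta_k=1+\psi_k$, and to $u=w$ with $\zeta_k=\psi_k$. Summing (14),
$$\Psi\le2\lambda K+6\lambda K^2+\big(8\lambda K+\tfrac14\big)\Psi+\mathbb E\sum_kz_k.$$
Since $\lambda K\le1/32$, we obtain $\Psi\le14\lambda K^2+2\,\mathbb E\sum_kz_k$.

*All rollouts.* A pair has fewer than $2K$ visits in rollouts that start with $N<K$. If its $j$-th visit is in a rollout that starts with $N\ge K$, then $j\le2N$. The sum of $1/N$ over those visits is therefore at most $2\log(nK)\le\iota$. The expected total shortfall is at most
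$$K+14\lambda K^2n+4K^2SA+2SA(4/\lambda+7KS)\iota^2.$$
Substituting $\lambda$ gives the first term of $\Phi(n)$.

**Second learner.** This is the Q-learning algorithm of Jin et al. (2018), and we follow their argument. Initialize $\bar Q_k=K$. Let $\bar V_k=\min\{K,\max_a\bar Q_k\}$ and $\bar V_0=0$, and act greedily. On the $N$-th visit to $(k,s,a)$, with outcome $(r,s')$, set
$$\bar Q_k(s,a)\leftarrow(1-\alpha_N)\bar Q_k(s,a)+\alpha_N\big(r+\bar V_{k-1}(s')+b_N\big),$$
where $\alpha_N=\frac{K+1}{K+N}$ and $b_N=3\sqrt{K^3\iota/N}$. An update does not affect later steps of the same rollout, so each policy is fixed when its rollout starts.

For the weights $\alpha_N^i=\alpha_i\prod_{j=i+1}^N(1-\alpha_j)$, which sum to one over $i\le N$, Lemma 4.1 of Jin et al. states that
$$\frac1{\sqrt N}\le\sum_{i\le N}\frac{\alpha_N^i}{\sqrt i}\le\frac2{\sqrt N},\qquad\sum_{i\le N}(\alpha_N^i)^2\le\frac{2K}N,\qquad\sum_{N\ge i}\alpha_N^i=1+\frac1K.$$
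The errors $\xi_i=r_i+V_{k-1}(s_i')-Q_k(s,a)$ are martingale differences with the moment bound in (5). So with probability at least $1-1/n$, we have $|\sum_i\alpha_N^i\xi_i|\le b_N$ for all $(k,s,a)$ and $N\le n$. On this event, induction gives, for $N\ge1$,
$$0\le(\bar Q_k-Q_k)(s,a)\le\sum_{i\le N}\alpha_N^i\big(\bar V^{(i)}_{k-1}-V_{k-1}\big)(s_i')+3b_N,$$
where $\bar V^{(i)}$ is the table used in the $i$-th update.

Let $\phi_k$ and $G_k$ be the sums over all rollouts of $(\bar V_k-V_k)(s_k)$ and of $V_k(s_k)-Q_k(s_k,a_k)$, respectively. Summing the last display, and charging $K$ to each first visit, gives
$$\phi_k+G_k\le\Big(1+\frac1K\Big)\phi_{k-1}+K\min\{SA,n\}+18\sqrt{K^3SAn\iota}.$$
Multiply by $(1+1/K)^{K-k}$ and sum over $k$. Since $\phi_0=0$ and $\phi_K\ge0$, this yields $\sum_kG_k\le19e\sqrt{K^5SAn\iota}$.

The expected total shortfall equals $\mathbb E\sum_kG_k$, and the failure event adds at most $K^2$. This gives the second term of $\Phi(n)$. ∎

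### B.3 Proofs of Corollaries 4.3 and 4.4

For Corollary 4.3, apply Theorem 4.2(b). If $T\ge S^4A$, take $\epsilon=K(SA/T)^{1/3}$, so that $S\epsilon/K\le1$, and use the first term of the minimum in $\Gamma$. For general $T$, take $\epsilon=K^2(SA/T)^{1/3}$ and use the second term. If the chosen $\epsilon$ exceeds one, Lemma 3.1 gives $\mathcal R_T\le2T\le2\epsilon T$.

For Corollary 4.4, Lemma 3.1 gives zero regret if $\Delta=1$. Otherwise $\Delta\ge\Delta_K$, and every round costs at most $\bar\Delta\le C_{\rm diff}\Delta$. If $\Delta<T^{-1/2}$, then $\mathcal R_T\le C_{\rm diff}\sqrt T$. If $\Delta\ge T^{-1/2}$, then $L_\Delta=\mathcal O(L)$, and Theorem 4.2(a) gives
$$\mathcal R_T\le C\bar\Delta\min\{T,\Gamma(\Delta)\}\le C\,C_{\rm diff}\sqrt{T\Delta^2\Gamma(\Delta)}.$$
The claim follows from $\Delta^2\Gamma(\Delta)\le C\,SAL\min\{K^2(K+S)L,\,K^6\}$. ∎
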